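# Generic Finite Time Stabilization of Nonlinear Oscillators Subject to Coulomb Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be bounded from below, with locally Lipschitz gradient, and let $\Phi$ be a convex dry friction potential. Adly, Attouch and Cabot proved that a solution of

$$(S)\qquad \ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni 0,\qquad t\ge 0,$$

stops in finite time if its limit satisfies $-\nabla f(x_\infty)\in\operatorname{int}\partial\Phi(0)$. They conjectured that this condition holds for generic initial data. We prove the conjecture when $n\ge2$ and $\Phi$ is the Coulomb potential $\alpha|\cdot|$, or a smooth and mildly anisotropic version of it, possibly with an additional drag force of order at least two. The exceptional data form a closed set of Hausdorff dimension at most $2n-\frac12$. When $n=1$, the same dimension bound holds for the data whose solution never stops. No convexity or nondegeneracy of $f$ is required, and the bound is attained. For general $\Phi$ the conjecture is false: for suitable smooth $f$, an open set of solutions never stops when $\Phi=\alpha|\cdot|+\beta|\cdot|^p$ with $\alpha,\beta>0$ and $1<p<3$, and also when $\Phi$ is a certain polyhedral norm.

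**Keywords:** Differential inclusion, Coulomb friction, finite time convergence, genericity, Hausdorff dimension.

## 1. Introduction and notation

We work in $\mathbb R^n$ with its Euclidean structure, and denote by $\mathbb B$ the closed unit ball and by $\mathscr H^d$ the $d$-dimensional Hausdorff measure. The inclusion $(S)$ describes a unit mass driven by the force $g:=-\nabla f$ and slowed down by the friction $-\partial\Phi(\dot x)$. The set $K:=\partial\Phi(0)$ consists of the forces that friction can balance at rest. The friction is called dry when $0\in\operatorname{int}K$.

Under dry friction, every trajectory converges to a point $x_\infty$ with $g(x_\infty)\in K$. The main theorem of (Adly et al., 2006, Theorem 24.8) states that $x_\infty$ is reached in finite time if $g(x_\infty)\notin\operatorname{bd}K$. This hypothesis concerns the unknown limit, so the theorem does not tell how many trajectories it applies to. Its authors conjectured that it holds generically with respect to the initial data.

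The closest later work is (Cabot, 2008), which studies the case $g(x_\infty)\in\operatorname{bd}K$. Under additional assumptions, it gives an alternative between finite time convergence and exponential decay. It also gives finite time stabilization of all solutions when a viscous coefficient lies below a critical value. A related alternative for wave equations is proved in (Baji et al., 2007). For an arbitrary potential one cannot expect all solutions to stop, since even under pure Coulomb friction a mass can approach a threshold position in infinite time. The extensions to Hessian-driven damping in (Adly and Attouch, 2021) and (Adly, 2026) keep an interior condition on the limit. To our knowledge, the genericity conjecture had remained open.

Our main result, Theorem 3.5, removes the hypothesis on $x_\infty$ for almost all initial data, under the original assumptions on $f$. It covers Coulomb friction, and more generally the friction laws for which the radii of curvature of $\operatorname{bd}K$ lie in an interval $[\rho,R]$ with $R<2\rho$. A drag force of order $|\dot x|^2$ may be added. For $n\ge2$, the conjectured condition then holds outside a closed set of dimension at most $2n-\frac12$. For $n=1$, the data whose solution never stops satisfy the same dimension bound.

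Three examples show that restrictions of this kind are needed. The dimension bound is optimal, the order of the drag cannot be lowered, and the conclusion can fail when $K$ has corners.

The proof separates the speed from the direction of the velocity. This device is classical in the study of terminal sliding directions (Goyal et al., 1991, Antali and Stépán, 2018). We show that a trajectory which never stops aligns itself with a normal to $K$. We then compare two such trajectories at equal arc length. Up to Lipschitz terms in position and direction, their kinetic energies differ by at most a multiple of the *square* of the difference of their remaining lengths. The dimension bound follows by the covering argument used in quantitative forms of Sard's theorem (Federer, 1969, §3.4).

Section 2 contains the assumptions and the known results that we use. Section 3 describes how a trajectory can come to rest, proves the main theorem and gives the counterexamples. Two technical estimates are postponed to section 4. The letter $C$ denotes a positive constant that may change from line to line.

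## 2. The inclusion $(S)$ and the friction law

### 2.1 Mechanical examples

A mass sliding on a rough plane under the action of nonlinear springs obeys $(S)$ with $n=2$ and $\Phi(v)=\alpha|v|$. Air resistance adds a term $\beta|v|^3$. On an orthotropic surface, $\alpha|v|$ is replaced by $\langle Mv,v\rangle^{1/2}$ with $M$ positive definite, and $K$ is an ellipse.

A different geometry appears when one block slides along a line on top of a second block, which slides on the ground. Then $\Phi(v)=\alpha_1|v_1-v_2|+\alpha_2|v_2|$, and $K$ is a parallelogram. We shall see that the plane and the two blocks behave differently.

### 2.2 Assumptions and known results

Throughout the paper we assume:

$(\mathcal H_f)$ $f$ is of class $\mathcal C^1$ and bounded from below, and $\nabla f$ is Lipschitz continuous on bounded sets.

The next statement collects Theorems 24.1, 24.6, 24.8 and Propositions 24.3, 24.4 of (Adly et al., 2006).

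**Theorem 2.1 (Adly, Attouch and Cabot).** *Assume $(\mathcal H_f)$. Let $\Phi:\mathbb R^n\to\mathbb R$ be convex, with $\min\Phi=\Phi(0)=0$ and $0\in\operatorname{int}K$. For each $(x_0,v_0)\in\mathbb R^{2n}$, there is a unique $x\in\mathcal C^1([0,+\infty[,\mathbb R^n)$, with $\dot x$ locally Lipschitz, that has these initial data and satisfies $(S)$ almost everywhere. The energy $\frac12|\dot x|^2+f(x)$ is nonincreasing, $\dot x$ is integrable and tends to $0$, and $x(t)$ tends to a point $x_\infty$ with $g(x_\infty)\in K$. If $g(x_\infty)\in\operatorname{int}K$, then $x$ is eventually constant.*

An *equilibrium* is a state $(x,0)$ with $g(x)\in K$. By uniqueness, a solution that reaches an equilibrium stays there. The first time $T_*\in[0,+\infty]$ at which this happens is the *stopping time*. We study the sets

$$\mathcal B:=\{(x_0,v_0):\ g(x_\infty)\in\operatorname{bd}K\},\qquad \mathcal N:=\{(x_0,v_0):\ T_*=+\infty\}.$$

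Theorem 2.1 gives $\mathcal N\subset\mathcal B$, and the conjecture asserts that $\mathcal B$ is exceptional.

For the positive results we take $\Phi=\Phi_0+\Psi$ and use the following assumptions.

$(\mathcal H_\Phi-i)$ $\Phi_0$ is positively homogeneous of degree one and positive outside the origin. There are $0<\rho\le R$ such that $\Phi_0-\rho|\cdot|$ and $R|\cdot|-\Phi_0$ are convex.

$(\mathcal H_\Phi-ii)$ $\Psi$ is convex and of class $\mathcal C^1$, with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. On each bounded set,
$$|\nabla\Psi(v_1)-\nabla\Psi(v_2)|\le C\max(|v_1|,|v_2|)\,|v_1-v_2|.$$

$(\mathcal H_\Phi-iii)$ $R<2\rho$.

Under the first two, Theorem 2.1 applies and $K=\partial\Phi_0(0)$. All three hold for $\Phi=\alpha|\cdot|+\beta|\cdot|^p$ with $\alpha>0$, $\beta\ge0$ and $p\ge3$, taking $\rho=R=\alpha$. If $K$ is an ellipsoid with semi-axes in $[b,a]$, one can take $\rho=b^2/a$ and $R=a^2/b$, so $(\mathcal H_\Phi-iii)$ holds when $a^3<2b^3$.

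**Lemma 2.2.** *Assume $(\mathcal H_\Phi-i)$. Then $\Phi_0$ is differentiable outside the origin. Its gradient $\xi$ has the following properties, where $u,u_1,u_2$ are unit vectors.*

*(i) $\langle\xi(u_1)-\xi(u_2),u_1-u_2\rangle\ge\rho|u_1-u_2|^2$ and $|\xi(u_1)-\xi(u_2)|\le R|u_1-u_2|$.*

*(ii) If $y\notin\operatorname{int}K$, then $|\xi(u)-\rho u-y|\ge\rho+\operatorname{dist}(y,K)$.*

*(iii) On a neighbourhood of $\operatorname{bd}K$ there are a Lipschitz unit vector field $\nu$ and a Lipschitz function $h$, vanishing on $\operatorname{bd}K$, such that $y=\xi(\nu(y))+h(y)\nu(y)$.*

*(iv) If $y\in\operatorname{bd}K$, then $\Phi_0(u)-\langle y,u\rangle\ge\frac\rho2|u-\nu(y)|^2$.*

*Proof.* The functions $\Phi_1=\Phi_0-\rho|\cdot|$ and $\Phi_2=R|\cdot|-\Phi_0$ are the support functions of compact convex sets $K_1,K_2$, with $K=K_1+\rho\mathbb B$ and $K+K_2=R\mathbb B$. Since $\partial\Phi_0(u)+\partial\Phi_2(u)=\{Ru\}$, the set $\partial\Phi_0(u)$ is a singleton. Moreover $\xi(u)-\rho u\in K_1$ and $Ru-\xi(u)\in K_2$.

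(i) The first inequality is the monotonicity of $\nabla\Phi_1$. Next, $\xi(u_2)+Ru_1-\xi(u_1)\in K+K_2=R\mathbb B$, so
$$|\xi(u_1)-\xi(u_2)|^2\le2R\langle\xi(u_1)-\xi(u_2),u_1\rangle.$$
Adding the symmetric inequality and using the Cauchy–Schwarz inequality gives the second one.

(ii) For such $y$ we have $\operatorname{dist}(y,K_1)=\rho+\operatorname{dist}(y,K)$.

(iii) Let $\pi$ be the projection onto $K_1$. On the set where $\operatorname{dist}(y,K_1)>\rho/2$, put $h(y)=|y-\pi y|-\rho$ and $\nu(y)=(y-\pi y)/|y-\pi y|$. The point $\pi y$ maximizes $\langle\cdot,\nu(y)\rangle$ over $K_1$, so it equals $\xi(\nu(y))-\rho\nu(y)$.

(iv) Write $\Phi_1(u)\ge\langle\pi y,u\rangle=\langle y-\rho\nu(y),u\rangle$ and use $1-\langle\nu(y),u\rangle=\frac12|u-\nu(y)|^2$. $\square$

## 3. Generic finite time convergence

### 3.1 How a trajectory comes to rest

In this subsection we assume $(\mathcal H_f)$ and $(\mathcal H_\Phi-i,ii)$. Where $v=\dot x$ does not vanish, write $v=ru$ with $r=|v|$. The acceleration is then
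$$\eta:=g(x)-\xi(u)-\nabla\Psi(v),$$
and
$$\dot r=\langle\eta,u\rangle,\qquad r\dot u=\eta-\langle\eta,u\rangle u.\tag{1}$$

We call *arrival* a portion of a solution, defined on $[t_0,T[$ with $T\le+\infty$, such that:

- $v\ne0$ on $[t_0,T[$, and $v(t)\to0$ as $t\to T$;
- the limit $\bar g$ of $g(x(t))$ as $t\to T$ does not belong to $\operatorname{int}K$.

Every arrival satisfies
$$\int_{t_0}^T\frac{dt}{r(t)}=+\infty,\tag{2}$$
because $r$ is bounded if $T=+\infty$, and $r(t)\le C(T-t)$ otherwise.

**Proposition 3.1.** *Every arrival is of one of the following types.*

*(a) Abrupt: $T<+\infty$ and $\limsup_{t\to T}\dot r(t)\le-2\rho$.*

*(b) Grazing: $\bar g\in\operatorname{bd}K$ and $u(t)\to\nu(\bar g)$ as $t\to T$.*

*Proof.* Put
$$d=\operatorname{dist}(\bar g,K),\qquad \zeta=\xi(u)-\bar g,\qquad \psi=\Phi_0(u)-\langle\bar g,u\rangle,\qquad \omega=|g(x)-\bar g|+|\nabla\Psi(v)|.$$
Then $\psi=\langle\zeta,u\rangle$, $\dot\psi=\langle\zeta,\dot u\rangle$ and $|\eta+\zeta|\le\omega$. Lemma 2.2 (ii) gives $|\zeta-\rho u|^2\ge(\rho+d)^2$, that is,
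$$|\zeta|^2-\psi^2\ge(\psi+d)(2\rho+d-\psi).$$
Hence (1) yields
$$|\dot r+\psi|\le\omega,\qquad r\dot\psi\le-(\psi+d)(2\rho+d-\psi)+C\omega.\tag{3}$$
Note that $\omega\to0$ as $t\to T$.

If $\liminf\psi\ge2\rho+d$, then $\limsup\dot r\le-2\rho$. This forces $T<+\infty$, and (a) holds.

Otherwise, for every small $\varepsilon>0$ there are times arbitrarily close to $T$ at which $\psi\le2\rho+d-\varepsilon$. Near $T$ we have $r\dot\psi\le-\varepsilon^2/2$ whenever $\psi\in[-d+\varepsilon,\,2\rho+d-\varepsilon]$. By (2), $\psi$ eventually lies below $-d+\varepsilon$ and stays there. Thus $\limsup\psi\le-d$, and $\liminf\dot r\ge d$. Since $r$ is positive and tends to $0$, we must have $d=0$. Lemma 2.2 (iv) now gives (b). $\square$

**Lemma 3.2.** *If the initial state belongs to $\mathcal B$ and $T_*>0$, then $v\ne0$ on some interval $[t_0,T_*[$. Hence the motion ends with an arrival.*

*Proof.* The estimates (3) hold wherever $v\neq0$, with $\bar g=g(x_\infty)$ and $d=0$. Choose $t_0<T_*$ such that $\omega\le\rho/2$ and $C\omega<\rho^2$ on $[t_0,T_*[$.

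Suppose that the zeros of $v$ accumulate at $T_*$ from the left. The velocity cannot vanish on an interval before $T_*$, since the state would then be an equilibrium. So there are $t_0\le t_1<t_2<T_*$ with $v(t_1)=v(t_2)=0$ and $v\ne0$ in between.

At some point of $]t_1,t_2[$ we have $\dot r=0$, hence $\psi\le\rho/2$. By (3), $\psi$ cannot cross the level $\rho$ upwards. Therefore $\dot r\ge-3\rho/2$ from that point until $t_2$. But $g(x(t_2))\notin K$ because $t_2<T_*$, so the arrival at $t_2$ is abrupt. This is a contradiction. $\square$

We now use the arc length $s$ as variable, and denote $d/ds$ by a prime. With $w=r^2/2$, the equations become
$$x'=u,\qquad w'=\langle\eta,u\rangle,\qquad 2wu'=\eta-w'u.\tag{4}$$
We shall use twice the following identity. If $u_1,u_2$ are unit vectors, $a_i=\langle\eta_i,u_i\rangle$ and $F_i=\eta_i-a_iu_i$, then
$$\langle F_1-F_2,u_1-u_2\rangle=\langle\eta_1-\eta_2,u_1-u_2\rangle-\frac{a_1+a_2}2\,|u_1-u_2|^2.\tag{5}$$

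**Proposition 3.3.** *Consider a grazing arrival, parametrized by $s\in[0,L[$. Then $w'\to0$ as $s\to L$, and near $L$,*
$$|u'|\le C,\qquad w\le C(L-s)^2.$$
*In particular $T=+\infty$.*

*Proof.* The length $L$ is finite by Theorem 2.1. Near $L$, write $\nu$ and $h$ for $\nu(g(x(s)))$ and $h(g(x(s)))$. These are Lipschitz functions of $s$, and $|h|\le C(L-s)$. The quantity $\theta=|u-\nu|$ tends to $0$. We have
$$\eta-h\nu=\xi(\nu)-\xi(u)-\nabla\Psi(v),\qquad|\nabla\Psi(v)|\le Cw.\tag{6}$$
Thus $\eta\to0$ and $w'\to0$.

Apply (5) to the pairs $(u,\eta)$ and $(\nu,h\nu)$, for which $F_1=2wu'$ and $F_2=0$. By Lemma 2.2 (i), near $L$,
$$2w\langle u',u-\nu\rangle\le-\rho\theta^2+Cw\theta-\frac{w'+h}2\theta^2\le-\frac\rho2\theta^2+Cw\theta.$$
Since $\nu'$ is bounded, it follows that $\theta'\le C-\rho\theta/(4w)$ almost everywhere. Once $|w'|\le\rho/8$, the ratio $\lambda=\theta/w$ satisfies
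$$w\lambda'=\theta'-\lambda w'\le C-\frac\rho8\lambda.$$
So $\lambda$ decreases whenever it exceeds $8C/\rho$, and is bounded near $L$. That is, $\theta\le Cw$.

Now (6) gives $|\eta-h\nu|\le Cw$. Projecting onto $u^\perp$, we get $2w|u'|\le Cw+|h|\theta\le Cw$. Also $w\le L-s$ near $L$, so
$$|w'|\le|h|+Cw\le C(L-s).$$
Integration from $s$ to $L$ gives $w\le C(L-s)^2$. Finally, the duration $\int^L ds/\sqrt{2w}$ is infinite. $\square$

### 3.2 Size of the exceptional set

A subset of $\mathbb R^{2n}$ is called *thin* if it is covered by countably many sets of finite $\mathscr H^{2n-1/2}$ measure. A thin set is Lebesgue negligible and has Hausdorff dimension at most $2n-\frac12$.

The next proposition controls the two types of arrival. It is proved in section 4.

**Proposition 3.4.** *Assume $(\mathcal H_f)$ and $(\mathcal H_\Phi-i,ii)$, and let $k\ge1$ be an integer.*

*(i) There is $\varepsilon_k>0$ such that the following set $Z_k$ is thin. It consists of the initial data for which the velocity never vanishes, the trajectory has length $L\le\varepsilon_k$, and*
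$$|x|\le k,\qquad|u'|\le k,\qquad|w'|\le\rho/4,\qquad w\le k(L-s)^2\qquad\text{on }[0,L[.$$

*(ii) Fix $\mu>R$. Let $\Gamma_k$ be the set of solutions $y$ of $(S)$ on $[-1/k,0]$ such that $\dot y(0)=0$, $|y|+|\dot y|\le k$ and $|\dot y(t)|\ge\mu|t|$. Then each $y\in\Gamma_k$ is determined by $y(0)$, and the map $(y(0),t)\mapsto(y(t),\dot y(t))$ is Lipschitz continuous.*

**Theorem 3.5 (Generic finite time convergence).** *Assume $(\mathcal H_f)$ and $(\mathcal H_\Phi-i,ii,iii)$.*

*(i) If $n\ge2$, then $\mathcal B$ is closed and thin. Thus, for an open dense set of initial data whose complement has Hausdorff dimension at most $2n-\frac12$, we have $-\nabla f(x_\infty)\in\operatorname{int}\partial\Phi(0)$ and $x_\infty$ is reached in finite time.*

*(ii) If $n=1$, then $\mathcal N$ is thin and $\mathcal B$ is closed. If moreover $\Sigma:=\{x:g(x)\in\operatorname{bd}K\}$ is Lebesgue negligible, then so is $\mathcal B$.*

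*In particular, in every dimension, the solution stops in finite time for almost every initial datum.*

*Proof.* **The set $\mathcal B$ is closed.** Take a datum outside $\mathcal B$. Its solution rests at $x_\infty$ from some time $t_1$ on. Choose $\varepsilon,\ell>0$ such that $g(y)+\varepsilon\mathbb B\subset K$ whenever $|y-x_\infty|\le\ell$. Any solution, while it remains in this ball, satisfies
$$\frac12\frac d{dt}|v|^2\le\langle g(x),v\rangle-\Phi(v)\le-\varepsilon|v|.$$
A solution lying within $\ell/2$ of $x_\infty$ with $|v|^2<\varepsilon\ell$ therefore travels less than $\ell/2$ afterwards, and its limit force is interior to $K$. The state at time $t_1$ depends continuously on the data, by the energy bound, the monotonicity of $\partial\Phi$ and Gronwall's lemma. Hence the complement of $\mathcal B$ is open.

**Going back along the flow.** If $n\ge2$, let $U=\{(x,v):v\ne0\}$. If $n=1$, let $U$ be the complement of the set of equilibria. Denote by $\varphi_t$ the flow of $(S)$, and by $U_t$ the open set of data whose orbit stays in $U$ during $[0,t]$. We claim that $\varphi_t$ is locally bi-Lipschitz on $U_t$.

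Where $v\neq0$, $(S)$ is an ordinary differential equation with a locally Lipschitz vector field. It remains to consider, for $n=1$, a point $(x_*,0)$ with $g(x_*)\notin K$. Near it, the acceleration $\eta(x,v)$ has constant sign and is bounded away from zero. Taking $v$ as variable gives
$$\frac{dx}{dv}=\frac v{\eta(x,v)},\qquad\frac{dt}{dv}=\frac1{\eta(x,v)}.$$
The right-hand sides are bounded, piecewise continuous in $v$ and Lipschitz in $x$. Consequently, the position and the signed time at which the orbit crosses $\{v=0\}$ are bi-Lipschitz local coordinates. In these coordinates the flow is a translation. Composing finitely many short time steps proves the claim.

For $Z\subset\mathbb R^{2n}$, set
$$Z^-:=\bigcup_{t\in\mathbb Q_+}\{z\in U_t:\ \varphi_t(z)\in Z\}.$$
By the claim, $Z^-$ is thin if $Z$ is thin, and negligible if $Z$ is negligible.

Fix $\mu\in\,]R,2\rho[$ and let $A_k=\{(y(t),\dot y(t)):y\in\Gamma_k,\ t\in[-1/k,0]\}$. By Proposition 3.4 (ii), $\mathscr H^{n+1}(A_k)<+\infty$. Consider a solution with datum $z$ that performs an arrival at time $T$ and stays in $U$ during $[0,T[$.

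- If the arrival is abrupt, then $r(t)\ge\mu(T-t)$ near $T$. So $x(T+\cdot)\in\Gamma_k$ for large $k$, and $z\in A_k^-$.
- If it is grazing, Proposition 3.3 provides $k$ such that $\varphi_t(z)\in Z_k$ for all large $t$. So $z\in Z_k^-$.

**The case $n\ge2$.** Let $z=(x_0,v_0)\in\mathcal B$ with $v_0\ne0$. Let $T$ be the first zero of the velocity, with $T=+\infty$ if there is none. The limit force at $T$ is not interior to $K$, for otherwise $z\notin\mathcal B$. So the solution performs an arrival at $T$, and
$$\mathcal B\subset(\mathbb R^n\times\{0\})\cup\bigcup_{k\ge1}(A_k^-\cup Z_k^-).$$
Since $n+1\le2n-1$, all these sets are thin.

**The case $n=1$.** Let $z\in\mathcal B$ with $T_*>0$. Its orbit stays in $U$ before $T_*$, and ends with an arrival by Lemma 3.2. If $T_*=+\infty$, the arrival is grazing. Thus $\mathcal N\subset\bigcup_kZ_k^-$ is thin.

If $T_*<+\infty$, the arrival is abrupt by Proposition 3.3, and it ends at a point of $\Sigma$. The corresponding part of $A_k$ is a Lipschitz image of a subset of $\Sigma\times[-1/k,0]$, so it is negligible when $\Sigma$ is. The remaining data in $\mathcal B$ lie on the line $\{v=0\}$. $\square$

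**Remark 3.6.** For $n=1$, some condition on $\Sigma$ is needed to control $\mathcal B$. If $\Phi=|\cdot|$ and $g=1$ on an interval, all data in the interior of that interval with a sufficiently small negative velocity stop in it, and so belong to $\mathcal B$. Theorem 3.5 (i) shows that nothing similar occurs for $n\ge2$.

**Remark 3.7.** Assumption $(\mathcal H_\Phi-iii)$ is used only for abrupt arrivals. Without it, the proof still shows that the data whose velocity never vanishes form a thin set. We do not know whether Theorem 3.5 remains true when $R\ge2\rho$.

### 3.3 Optimality and counterexamples

In the first two examples, $\Phi(v)=\phi(|v|)$ and $f$ depends only on $q=x_1$, so that $g=(G(q),0,\dots,0)$. Write $v=(v_1,v_\perp)$. As long as $v_1>0$, set $E=v_1^2/2$ and $m=|v_\perp|/v_1$, with $m=0$ if $n=1$. In this subsection a prime on $E$, $m$ or $H$ denotes $d/dq$. The inclusion $(S)$ gives
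$$E'=G-\frac{\phi'\big(\sqrt{2E(1+m^2)}\big)}{\sqrt{1+m^2}},\qquad m'=-\frac{Gm}{2E},\qquad dt=\frac{dq}{\sqrt{2E}}.\tag{7}$$

**Proposition 3.8 (The dimension is optimal).** *Let $n\ge1$ and $\Phi=|\cdot|$. There is $f$ satisfying $(\mathcal H_f)$ for which $\mathcal N$ has Hausdorff dimension exactly $2n-\frac12$.*

*Proof.* Construct a Cantor set $\mathcal C\subset[0,1]$ by removing at step $j\ge1$, from the middle of each of the $2^{j-1}$ remaining intervals, an open interval of length $\gamma_j=2^{-j}j^{-2}$. This is possible because the total removed length is $\pi^2/12<1$. Define
$$W(q)=\frac14\int_0^q\min\big(\operatorname{dist}(\sigma,\mathcal C),1\big)\,d\sigma.$$
The function $W$ is strictly increasing, $0\le W'\le\frac14$, $W(-2)=-\frac38$, $W(4)\ge\frac58$, and $W(\mathcal C)\subset[0,\frac18]$.

A gap of step $j$ is mapped by $W$ onto an interval of length $\gamma_j^2/16$. So a set of diameter less than $4^{-j}j^{-4}/16$ meets at most one of the images of the $2^j$ intervals left after step $j$. Giving each image the mass $2^{-j}$, the mass distribution principle yields $\dim W(\mathcal C)\ge\frac12$.

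Take $f(x)=W(q)-q$ for $q\in[-3,4]$, and extend it so that $(\mathcal H_f)$ holds. Then $G=1-W'\ge\frac34$ on this range. By (7), $m$ is nonincreasing, and $H=E+W$ satisfies
$$0\le H'=1-(1+m^2)^{-1/2}\le m.$$
Fix $x_0$ with $q_0\in\,]-3,-2[$, and an initial slope $p_0=v_\perp/v_1$ with $|p_0|<1/100$. Let the initial value $H_0$ vary in $[-\frac14,\frac14]$.

Initially $E\ge\frac18>m$. The inequality $m\le E$ persists, because $m'\le-\frac38<-\frac14\le E'$ whenever $m=E>0$. Since $H\le H_0+\frac7{100}<W(4)$, the function $E$ has a first zero $q^*<4$. The terminal value $H^*=H(q^*)=W(q^*)$ satisfies
$$H_0\le H^*\le H_0+\tfrac7{100}.\tag{8}$$

We show that $H^*$ is a Lipschitz function of $H_0$. Take two solutions with $q_1^*\le q_2^*$, and denote their differences by $\delta$. On $[q_0,q_1^*[$,
$$\delta m'=-\frac G{2E_1}\Big(\delta m-\frac{m_2}{E_2}\,\delta H\Big),\qquad|\delta H'|\le|\delta m|,\qquad\delta m(q_0)=0.$$
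As $m_2\le E_2$, the first equation gives $|\delta m(q)|\le\max_{[q_0,q]}|\delta H|$. Gronwall's lemma then gives $|\delta H|\le e^7|\delta H_0|$ up to $q_1^*$. Between $q_1^*$ and $q_2^*$,
$$0\le H_2'\le m_2(q_1^*)\le E_2(q_1^*)=|\delta H(q_1^*)|.$$
Hence $|\delta H^*|\le8e^7|\delta H_0|$.

By continuity and (8), the range of $H^*$ contains $W(\mathcal C)$. The values $H_0$ for which $H^*\in W(\mathcal C)$ therefore form a set of dimension at least $\frac12$. For these values $q^*\in\mathcal C$, so
$$E(q)\le W(q^*)-W(q)\le(q^*-q)^2/8.$$
By (7), reaching $q^*$ takes an infinite time, and the datum belongs to $\mathcal N$.

Finally, $(x_0,p_0,H_0)$ are locally bi-Lipschitz coordinates on $\{v_1>0\}$. In these coordinates, the fibres of $\mathcal N$ over an open set of $(x_0,p_0)\in\mathbb R^{2n-1}$ have dimension at least $\frac12$. By Eilenberg's inequality (Mattila, 1995, Theorem 7.7), if $d>2n-1$ and a set is $\mathscr H^d$-null, then almost all its fibres are $\mathscr H^{d-2n+1}$-null. Thus $\dim\mathcal N\ge2n-\frac12$. Theorem 3.5 gives the reverse inequality. $\square$

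The next example shows that quadratic drag is critical. For $p=2$ it is a form of the familiar overdamping phenomenon, which also underlies the non-stopping trajectory given in (Adly et al., 2006).

**Proposition 3.9 (The order of the drag is optimal).** *Let $n\ge1$ and $\Phi=\alpha|\cdot|+\beta|\cdot|^p$, with $\alpha,\beta>0$ and $1<p<3$. There is a convex polynomial $f$, bounded from below, for which $\mathcal N$ has nonempty interior.*

*Proof.* Put $\sigma=(p-1)/2\in\,]0,1[$, and choose an integer $j\ge2$ with $j\sigma<j-1$. Let $f(x)=q^{2j}/(2j)-\alpha q$. For small $\varepsilon>0$, consider the nonempty open set of states with $v_1>0$ and
$$-\varepsilon<q<0,\qquad 0<E<|q|^j,\qquad m<E.$$
When $q<0$ and $m\le E\le1$, (7) gives constants $c_1,c_2>0$ such that
$$|q|^{2j-1}-c_1E^\sigma\le E'\le|q|^{2j-1}+\frac\alpha2E^2-c_2E^\sigma.$$
If $\varepsilon$ is small enough, a solution cannot leave this set while $q<0$:

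- where $E=|q|^j$, we have $E'\le-\frac{c_2}2|q|^{j\sigma}<-j|q|^{j-1}$;
- where $m=E>0$, we have $m'\le-\alpha/2<E'$;
- $E$ cannot tend to zero at a point $q<0$, because $E'>0$ near such a point when $E$ is small.

Since $E<q^2$, reaching $q=0$ takes an infinite time. $\square$

Together with Theorem 3.5, this gives an exact criterion. For $\Phi=\alpha|\cdot|+\beta|\cdot|^p$ with $\alpha,\beta>0$ and $p>1$, almost every solution stops in finite time for every $f$ satisfying $(\mathcal H_f)$ if and only if $p\ge3$.

The last example involves no drag at all. It is the two-block system of section 2.1, tuned so that an open set of solutions is focused onto a single motion, up to translations.

**Proposition 3.10 (Failure for a polyhedral norm).** *Let $n=2$ and $\Phi(v)=5|v_1-v_2|+9|v_2|$. There is $f\in\mathcal C_c^\infty(\mathbb R^2)$ for which $\mathcal N$ has nonempty interior.*

*Proof.* Choose a smooth function $G:\mathbb R\to\mathbb R$ with the following properties, where $I(q)=\int_0^qG$.

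- $G=-1$ on $]-\infty,-1]$, $-1\le G\le0$ on $[-1,0]$, and $G=-12$ on $[2,+\infty[$.
- $-14\le G\le-5$ on $[1,2]$, and $G(1)=-10$. The integral $\int_1^q(G+10)$ is positive for $1<q<2$ and vanishes for $q=2$.
- $I>0$ on $]0,2[$, and $I(2)=0$.

To construct it, take $G+10$ positive and then negative on $]1,2[$, with mean zero. Then take $G$ positive and then negative on $]0,1[$, with integral $10$.

Set $q=x_1-2x_2$ and, for the moment, $f(x)=-5x_1+14x_2-I(q)$. The inclusion $(S)$ reads
$$\dot v_1=5+G(q)-5a,\qquad\dot v_2=-14-2G(q)+5a-9b,$$
with $a\in\operatorname{Sgn}(v_1-v_2)$ and $b\in\operatorname{Sgn}(v_2)$, where $\operatorname{Sgn}(0)=[-1,1]$. Consider the open set of data
$$-3<q<-2,\qquad0<x_2<1,\qquad3<v_1<4,\qquad-\tfrac1{10}<v_2<0.$$
For each of them we construct a solution in five stages.

1. With $(a,b)=(1,-1)$ we have $\dot v=(-1,2)$. The component $v_2$ vanishes in a time less than $1/20$. At that moment $q<-1$ and $v_1^2/2>4$.

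2. Then $v_2=0$, with $a=1$ and $b=-1-2G/9\in[-1,1]$. Here $\ddot q=G\ge-1$. The solution reaches $q=0$ with $v=(c,0)$ for some $c\in[\sqrt2,4]$.

3. With $(a,b)=(1,-1)$ we have $v=(c+\lambda,-2\lambda)$, where $\dot\lambda=G$. Thus $\dot q=c+5\lambda$ and $\dot q^2=c^2+10I(q)$. For $0<q<2$ this gives $\lambda>0$, which agrees with the choice of $(a,b)$. The solution reaches $q=2$ with $v=(c,0)$ again.

4. Now $G=-12$. With $(a,b)=(1,1)$ we have $\dot v=(-12,6)$, and $v=(c/3,c/3)$ after a time $c/18$. During this time $q-2$ is nonnegative, and its final value is $c^2/54$. Next, with $(a,b)=(-\frac45,1)$ we have $\dot v=(-3,-3)$. The velocity vanishes after a further time $c/9$, during which $q$ decreases by $c^2/54$. So $v=0$ at $q=2$, whatever the value of $c$.

5. The motion restarts with $v_2=0$, $v_1<0$, $a=-1$ and $b=-(19+2G)/9\in[-1,1]$. Here $\ddot q=G+10$, so $\dot q^2/2=\int_1^q(G+10)$. This quantity is positive on $]1,2[$ and is $O((q-1)^2)$. Hence $q$ decreases towards $1$ and never reaches it.

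All these trajectories lie in one bounded set. Indeed, the first four stages have uniformly bounded durations and velocities, and $x_2$ is constant in the last one. Multiply $f$ by a smooth compactly supported function equal to $1$ near this set. The curves constructed above still solve $(S)$, and by Theorem 2.1 they are the solutions for the given data. $\square$

## 4. Proof of the dimension estimates

We prove Proposition 3.4. Constants now depend only on $k$, $f$, $\Phi$ and, in part (ii), on $\mu$. For two solutions indexed by $1$ and $2$, the symbol $\delta$ denotes the first quantity minus the second.

**Comparison of two grazing trajectories.** Take two data in $Z_k$, with lengths $L_1\le L_2\le\varepsilon$, where $\varepsilon=\varepsilon_k$ is to be chosen. We compare the solutions at the same arc length $s\in[0,L_1[$. Set
$$D=|\delta x(0)|+|\delta w(0)|+|\delta u(0)|,\qquad Q=\sup_{[0,L_1[}\big(|\delta x|+|\delta w|\big).$$

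We have $r_i^2\le2k\varepsilon^2$, together with
$$|\delta v|\le|\delta r|+\min(r_1,r_2)|\delta u|,\qquad\max(r_1,r_2)|\delta r|\le2|\delta w|.$$
For $\varepsilon$ small enough, $(\mathcal H_\Phi-ii)$ therefore gives
$$|\nabla\Psi(v_1)-\nabla\Psi(v_2)|\le C\big(2|\delta w|+r_1r_2|\delta u|\big)\le C|\delta w|+\frac\rho4|\delta u|.$$
With Lemma 2.2 (i) and the Lipschitz continuity of $g$, we obtain
$$|\delta\eta|\le C(Q+|\delta u|),\qquad\langle\delta\eta,\delta u\rangle\le CQ|\delta u|-\frac{3\rho}4|\delta u|^2.\tag{9}$$

Apply (5) with $a_i=w_i'$ and $F_i=2w_iu_i'$. We have $|a_i|\le\rho/4$ and
$$F_1-F_2=2w_1\,\delta u'+2\,\delta w\,u_2',\qquad|u_2'|\le k.$$
Hence
$$2w_1\langle\delta u',\delta u\rangle\le|\delta u|\Big(CQ-\frac\rho2|\delta u|\Big).$$
Although $w_1$ tends to zero, only its sign matters here: $|\delta u|$ decreases whenever it exceeds $2CQ/\rho$. Consequently
$$|\delta u|\le D+CQ\qquad\text{on }[0,L_1[.$$

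The accelerations $\eta_i$ are uniformly bounded. So (4) and (9) give a constant $C_1$, independent of small $\varepsilon$, such that
$$|\delta x'|+|\delta w'|\le C_1(D+Q).$$
Choose $\varepsilon$ so that also $C_1\varepsilon\le1/6$. Integration gives $Q\le D+(D+Q)/6$, hence $Q\le2D$. It then gives
$$|\delta w(s)-\delta w(0)|\le D/2\qquad\text{on }[0,L_1[.$$
As $s\to L_1$, we have $w_1(s)\to0$, while the limit of $w_2(s)$ is at most $k(L_2-L_1)^2$. Thus $|\delta w(0)|\le k(L_2-L_1)^2+D/2$, which rearranges to
$$|\delta w(0)|\le|\delta x(0)|+|\delta u(0)|+2k\,(L_1-L_2)^2.\tag{10}$$

**Covering.** Let $0<\ell<1$. The pairs $(x(0),u(0))$ lie in $k\mathbb B\times\operatorname{bd}\mathbb B$, which is covered by $C\ell^{-(2n-1)}$ sets of diameter at most $\ell$. The lengths $L$ lie in $[0,\varepsilon]$, which is covered by $C\ell^{-1/2}$ intervals of length $\sqrt\ell$.

This divides $Z_k$ into at most $C\ell^{-(2n-1/2)}$ pieces. By (10), each piece has diameter at most $C\ell$ in the coordinates $(x,u,w)$. Letting $\ell\to0$, we see that $Z_k$ has finite $\mathscr H^{2n-1/2}$ measure in these coordinates. The map $(x,u,w)\mapsto(x,\sqrt{2w}\,u)$ is locally Lipschitz on $\{w>0\}$, so $Z_k$ is thin. This proves (i).

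**Comparison of two abrupt arrivals.** Let $y_1,y_2\in\Gamma_k$. For $0\le\tau\le1/k$, put
$$X(\tau)=|\delta y(-\tau)|,\qquad V(\tau)=|\delta\dot y(-\tau)|.$$
The accelerations are uniformly bounded on $\Gamma_k$, so $V(\tau)\le C\tau$. From the identity $|\delta v|^2=|\delta r|^2+r_1r_2|\delta u|^2$ and the bounds $r_i\ge\mu\tau$, we get
$$|\xi(u_1)-\xi(u_2)|\le R|\delta u|\le\frac\kappa\tau V,\qquad\kappa:=\frac R\mu<1.$$
Therefore, for almost every $\tau$,
$$\frac{dV}{d\tau}\le\frac\kappa\tau V+C(X+V).$$
Multiply by $\tau^{-\kappa}$ and integrate from $0$. The boundary term vanishes, since $\tau^{-\kappa}V(\tau)\le C\tau^{1-\kappa}\to0$. Using $\tau\le1$ and $X(\tau)\le X(0)+\int_0^\tau V$, we find
$$X(\tau)+V(\tau)\le X(0)+C\int_0^\tau\sigma^{-\kappa}\big(X(\sigma)+V(\sigma)\big)\,d\sigma.$$
The weight $\sigma^{-\kappa}$ is integrable, so Gronwall's lemma gives $X+V\le CX(0)$. Hence $y\in\Gamma_k$ is determined by $y(0)$, and $(y(t),\dot y(t))$ is Lipschitz in $y(0)$, uniformly in $t$. It is also uniformly Lipschitz in $t$, because velocities and accelerations are bounded. This proves (ii). $\square$
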